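# Robust Combinatorial Protections for Schulze's Rule in Single-Peaked Electorates with Top-Truncated Ballots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Menon and Larson showed that top-truncated ballots can restore the NP-hardness of manipulation and bribery in single-peaked electorates. Their hardness results concern three candidates and depend on large voter weights. We show that truncation gives a much stronger protection, without weights, for a rule that is used in practice. Unweighted manipulation of Schulze's rule is in P when votes are unrestricted, and also when they are single-peaked and complete. When all votes, including the manipulators', are single-peaked and may be top-truncated, we prove that it is NP-hard to distinguish elections in which one manipulator suffices from elections in which $m^{1-\varepsilon}$ manipulators do not. Here $m$ is the number of candidates and $0<\varepsilon<1$ is any constant. The same gap holds for bribery. For manipulation of the margin version of the rule, an $O(m)$-approximation shows that the exponent is optimal. In the same electorates, manipulation by four or more voters is NP-hard for every rule that selects among the Split Cycle winners.

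## 1 Introduction

Since the work of Bartholdi, Tovey, and Trick [1], computational hardness has been studied as a defense against strategic voting. Two objections to this defense have proved serious. The first is that hard instances may need unstructured preferences: many manipulation and bribery problems become easy in single-peaked electorates [3, 9]. The second is that hardness may disappear once the coalition is slightly larger than necessary. For Borda, one extra manipulator suffices to find a manipulation efficiently [27].

Menon and Larson [20] proposed an answer to the first objection: let voters rank only their favorite candidates. They showed for several rules that this makes weighted manipulation and bribery NP-complete again in single-peaked electorates. For eliminate(veto), they even found that manipulation becomes harder than it is without single-peakedness. Their hard instances have three candidates and encode number problems in the weights, so they are easy when the weights are small. They left unweighted elections open.

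This paper shows that truncation can answer both objections at once in unweighted elections. Our main subject is Schulze's rule [24], a Condorcet rule used by Debian and many other organizations, which is known to be easy to manipulate [16, 22]. With truncated ballots the rule has two standard versions, based on *margins* and on *winning votes*. For both, the complexity of unweighted manipulation is as follows.

| | complete votes | top-truncated votes |
|---|---|---|
| unrestricted | P | P |
| single-peaked | P | **NP-complete for one manipulator; coalition size NP-hard to approximate within $m^{1-\varepsilon}$** |

As in [20, 25], the axis is given and the manipulators must respect it. The first row shows that some restriction on their votes is necessary. All our hardness results are worst-case results.

Our contributions are the following.

1. For both versions of Schulze's rule with single-peaked top-truncated votes, it is NP-hard to tell whether one manipulator suffices or $m^{1-\varepsilon}$ do not (Theorems 2 and 4). The same holds for bribery (Theorem 6).
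2. For the margin version, we give a $24(m-1)$-approximation of the smallest coalition (Theorem 3). Thus the exponent in the lower bound is optimal.
3. For the margin version, if a fixed number $t$ of manipulators may ignore the axis, then manipulation by at most $t$ voters is easy. It is NP-hard to tell whether $t+1$ suffice or $m^{1-\varepsilon}$ do not (Theorem 5).
4. With single-peaked top-truncated votes, every refinement of Split Cycle is NP-hard to manipulate for each fixed number $k\ge4$ of manipulators. Its smallest coalition is NP-hard to approximate within $2-\varepsilon$, and this factor is optimal for Split Cycle itself (Theorems 7 and 8).

The hardness proofs rest on two properties of truncated single-peaked votes. Many such votes together can produce any pairwise margins. But each single vote obeys a family of linear inequalities, except near the two ends of the interval it ranks. A large sincere electorate can therefore set up many consistency tests, and each manipulator can evade only two of them.

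**Related Work.** The first related line of research concerns partial and structured preferences. Manipulation with partial votes was studied in [11, 21], and nearly single-peaked electorates in [10]. Fitzsimmons and Hemaspaandra [12] showed that the increases in complexity found in [20] for weighted manipulation disappear under stricter models of single-peakedness with ties. We use the model of [20].

Truncated single-peaked votes are known to admit majority cycles [4, 13, 20]. Lemma 2 strengthens this to an analogue of McGarvey's theorem [19]. Such analogues exist for preferences single-peaked on a circle [23] and for two-crossing preferences [6]. Faliszewski et al. [9] expected that single-peakedness would not make manipulation harder for any natural rule. Like the example in [20], our results contradict the extension of this expectation to truncated votes. They do not address its original form for complete votes.

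The second line concerns path-based rules in unrestricted electorates. Parkes and Xia [22] showed that Schulze's rule is easy to manipulate for one voter, and NP-hard to bribe when the budget is part of the input. Gaspers et al. [16] solved manipulation for any number of unweighted voters. Lemma 1 adapts their algorithm to truncated votes. Some refinements of Split Cycle are already hard in unrestricted electorates: ranked pairs is NP-hard to manipulate [26], and Stable Voting winners are PSPACE-hard to determine [7]. Approximation of the coalition size was studied by Zuckerman et al. [27].

Our reductions use the chain of clauses from the problem of paths with forbidden pairs [14]. The idea of encoding a truth assignment in one vote appears in [5].

## 2 Preliminaries

### 2.1 Elections, Voting Rules, and Preferences

**Elections.** An election consists of a set $C$ of $m$ candidates and a list of unweighted votes. A *top-truncated vote* $\pi$ is a nonempty sequence of distinct candidates, best first. Unlisted candidates are tied below the listed ones. The vote is *complete* if it lists everyone.

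We write $\pi(a,b)=1$, $-1$, or $0$ according as $a$ is above, below, or tied with $b$. Let $N(a,b)$ be the number of votes with $a$ above $b$. The *margin* is $D(a,b)=N(a,b)-N(b,a)$. A candidate $a$ is a *weak Condorcet winner* if $D(a,b)\ge0$ for all $b$.

**Schulze's Rule.** A *link* is an ordered pair of distinct candidates. In the margin version its strength is $w(a,b)=D(a,b)$. In the winning-votes version, $w(a,b)=N(a,b)$ if $D(a,b)>0$, and $w(a,b)=0$ otherwise.

The strength of a path is the least strength of its links. Let $P(a,b)$ be the greatest strength of a path from $a$ to $b$. Candidate $p$ is a winner if $P(p,c)\ge P(c,p)$ for all $c\ne p$. The relation $P(a,b)>P(b,a)$ is a strict partial order [24]. Hence $p$ is the unique winner exactly when all these inequalities are strict.

**Single-Peaked Preferences.** An *axis* is a linear order $<$ on $C$. A vote is *single-peaked* if each of its prefixes is an interval of the axis. It is *monotone* if it lists an interval from left to right or from right to left. For example, on the axis $a<b<c<d$, the vote $(c,b)$ is monotone, $(b,c,a)$ is single-peaked but not monotone, and $(b,d)$ is not single-peaked.

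**Nearly Single-Peaked Preferences.** A *maverick* is a vote that is not single-peaked. An electorate is *$t$-maverick* if it contains at most $t$ mavericks [10].

### 2.2 Manipulative Actions

**Definition 1 (CUCM).** In constructive unweighted coalitional manipulation, we are given $C$, a list $S$ of votes, a candidate $p$, and a number $k$ in unary. We ask whether $k$ votes can be added so that $p$ is a winner. The least such $k$ is denoted by $\mathrm{opt}$.

**Definition 2 (Bribery).** Given the same input, we ask whether at most $k$ votes of $S$ can be replaced so that $p$ is a winner.

In a restricted electorate, the axis is part of the input, and the restriction must hold before and after the action. We use the non-unique winner model unless stated otherwise.

### 2.3 Computational Complexity

We reduce from Monotone 3SAT, which is NP-complete [15, problem LO2]. Each clause has three positive literals or three negative literals, possibly repeated. Formulas with clauses of only one sign are trivial. By repeating clauses, we may therefore assume that the input formula $\varphi$ has an even number $s_0$ of clauses, with the odd-numbered ones positive and the even-numbered ones negative.

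We say that it is NP-hard to *distinguish* two kinds of instances if a polynomial-time reduction maps satisfiable formulas to the first kind and unsatisfiable formulas to the second. Throughout, $0<\varepsilon<1$ is an arbitrary constant.

## 3 Manipulation

We first give the easiness results, and then show what changes when single-peakedness and truncation are combined.

### 3.1 Single-Peaked Electorates

**Theorem 1.** *For both versions of Schulze's rule, CUCM is in P*

1. *in single-peaked electorates with **complete votes**;*
2. *in unrestricted electorates, with complete or **top-truncated votes**.*

*Proof.* With complete single-peaked votes, the strict majority relation is acyclic [2]. If $p$ is a weak Condorcet winner, then $P(p,c)\ge0\ge P(c,p)$ for all $c$. If some $c$ beats $p$, then $P(c,p)>0$, while acyclicity gives $P(p,c)\le0$. The winners are thus exactly the weak Condorcet winners. It is optimal for every manipulator to cast any single-peaked vote with $p$ first.

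For the second part we follow the approach of Gaspers et al. [16]. Let $w^+(a,b)$ be the strength of $(a,b)$ after adding $k$ votes with $a$ above $b$. Let $w^-(a,b)$ be its strength after adding $k$ votes with $b$ above $a$. After adding any $k$ votes, its strength lies between these values.

Put $W=|S|+k$. A *labeling* $U$ has $U(p)=\infty$ and gives every other candidate an integer in $[-W,W]$. It is *feasible* if:

* **(F1)** Each $c\ne p$ is reachable from $p$ by a path whose candidates have labels at least $U(c)$ and whose links have $w^+\ge U(c)$.
* **(F2)** If $U(a)<U(b)$, then $w^-(a,b)\le U(a)$.

The theorem follows from the next lemma. ∎

**Lemma 1.** *Some $k$ unrestricted votes make $p$ a winner if and only if a feasible labeling exists, and in that case complete votes suffice. A feasible labeling can be found, or shown not to exist, in polynomial time.*

*Proof.* Given a successful manipulation, set $U(c)=P(c,p)$ in the resulting election. There is a path from $p$ to $c$ of strength at least $U(c)$. Every candidate on it reaches $p$, through $c$, with at least that strength. This proves (F1). The inequality $U(a)\ge\min\{w(a,b),U(b)\}$ proves (F2).

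Conversely, let $U$ be feasible. Order the candidates by decreasing label, and order those of equal label by increasing length of a shortest path as in (F1). Let $f(c)$ be the predecessor of $c$ on such a shortest path. Then
$$f(c)\text{ precedes }c,\qquad w^+(f(c),c)\ge U(c). \tag{1}$$
Let all manipulators cast this order. Induction along the order gives $P(p,c)\ge U(c)$. Every path from $c$ to $p$ contains a link $(a,b)$ with $U(a)\le U(c)<U(b)$. By (F2), this link satisfies
$$b\text{ precedes }a,\qquad w^-(a,b)\le U(c). \tag{2}$$
Hence $P(c,p)\le U(c)$, and $p$ wins.

To find a labeling, start with $U(c)=W$ for all $c\ne p$ and repeat the following steps. If (F1) fails at $c$, decrease $U(c)$ by one. If (F2) fails at $(a,b)$, reject when $b=p$, and otherwise set $U(b)=U(a)$. Also reject if a label falls below $-W$.

These steps preserve $U\ge U^*$ for every feasible $U^*$. In the first step, $U^*(c)=U(c)$ is impossible, since the path for $U^*$ would also serve for $U$. In the second, $U^*(a)\le U(a)<w^-(a,b)$ forces $U^*(b)\le U^*(a)\le U(a)$. So every rejection is correct, and the procedure stops after $O(mW)$ steps. ∎

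The next two lemmas give the two properties of truncated single-peaked votes mentioned in the introduction.

**Lemma 2.** *For any axis and any distinct candidates $a,b$, there are at most 12 monotone votes that together give $a$ a margin of 1 over $b$ and give margin 0 to every other pair.*

*Proof.* Number the candidates $1,\dots,m$ along the axis. By symmetry, assume $a<b$. Take the following votes, omitting empty intervals:

* $[a,b]$ and $[a+1,b-1]$, from left to right;
* $[a+1,b]$ and $[a,b-1]$, from right to left;
* $[1,a-1]$, $[1,a]$, $[b,m]$, and $[b+1,m]$, each in both directions.

For $x<y$, a monotone vote on the interval $I=[i,j]$ contributes
$$\mathbf 1[x\in I]-\mathbf 1[y\in I]\ \pm\ \mathbf 1[i\le x]\,\mathbf 1[y\le j]$$
to $D(x,y)$, with the plus sign for left to right. Each candidate is listed in exactly four votes, so the first two terms cancel in the sum. The last terms cancel for the intervals used in both directions. What remains is
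$$\big(\mathbf 1[a\le x]-\mathbf 1[a+1\le x]\big)\big(\mathbf 1[y\le b]-\mathbf 1[y\le b-1]\big)=\mathbf 1[x=a]\,\mathbf 1[y=b]. \qquad ∎$$

We can therefore describe an election by listing *arcs* $a\to b$ with their margins. To *realize* the list is to apply Lemma 2 once for each unit of margin. This gives monotone votes with the prescribed margins, and with margin 0 on every pair not joined by an arc.

**Lemma 3.** *Let $a<a'\le b'<b$. Suppose that a single-peaked vote $\pi$ lists both or neither of $a,a'$, and both or neither of $b',b$. Then*
$$\pi(a,b')+\pi(b,a')\le0,$$
*with equality if $\pi$ is monotone.*

*Proof.* If neither pair is listed, both terms are 0. If exactly one pair is listed, the terms are $1$ and $-1$. If both are listed, then the last of these candidates in $\pi$ is $a$ or $b$, since prefixes are intervals. So one term is $-1$. If $\pi$ is also monotone, the other term is $1$. ∎

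A vote *splits* an interval if it lists some but not all of its members. A single-peaked vote splits at most two members of any family of disjoint intervals.

**The skeleton.** All our reductions share the following structure. Take $r$ copies of $\varphi$ on disjoint sets of variables and concatenate them. The resulting formula $\Phi$ has variables $1,\dots,n$ and $s=rs_0$ clauses of alternating sign.

Create candidates $p,c_0,\dots,c_s$, and two candidates $u_o,v_o$ for each occurrence $o$ of a literal. There are two kinds of arcs.

* The *chain arcs* are $p\to c_0$ and, for each $o$ in clause $j$, the arcs $c_{j-1}\to u_o$ and $v_o\to c_j$.
* The *literal arcs* are $u_o\to v_o$.

Give $p$ *stage* 0 and $c_j$ stage $j$. For $o$ in clause $j$, give $u_o$ stage $j-1$ and $v_o$ stage $j$. Chain arcs stay within a stage. The literal arcs of clause $j$ lead from stage $j-1$ to stage $j$.

For each variable $i$, form two blocks from its occurrences, written from left to right:

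* $A_i$ contains the $u_o$ of the positive occurrences, followed by the $v_o$ of the negative ones.
* $B_i$ contains the $v_o$ of the positive occurrences, followed by the $u_o$ of the negative ones.

The axis will contain the interval
$$A_n\cdots A_1\ G\ p\ B_1\cdots B_n, \tag{3}$$
where $G$ is empty except in Section 5.

A truth assignment $\tau$ defines a vote $\pi_\tau$. It lists $p$ and then $G$. Then, for $i=1,\dots,n$, it lists $A_i$ followed by $B_i$ if variable $i$ is true, and $B_i$ followed by $A_i$ otherwise. Each block is listed in the direction away from $p$, and the vote stops at the end of (3). This vote is single-peaked, and
$$\pi_\tau(u_o,v_o)=1\quad\text{whenever $o$ is true under $\tau$.} \tag{4}$$

An *$h$-attack* on $S$ consists of at most $h$ operations, each deleting a vote of $S$ or adding a single-peaked vote. We write $\Delta(a,b)$ for the resulting change in $D(a,b)$. Clearly $|\Delta(a,b)|\le h$.

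**Lemma 4.** *Suppose that $S$ consists of monotone votes, $\varphi$ is unsatisfiable, and $2h<r$. After any $h$-attack, some clause of $\Phi$ has $\Delta(u_o,v_o)\le0$ for all three of its occurrences.*

*Proof.* The added and deleted votes split at most $2h<r$ of the blocks $A_i,B_i$. So there is a copy of $\varphi$ none of whose blocks they split.

Let $o$ be a positive and $o'$ a negative occurrence of one variable in this copy. Then $u_o<v_{o'}<v_o<u_{o'}$, with the first two in one block and the last two in another. By Lemma 3, each added vote contributes at most 0 to
$$\Delta(u_o,v_o)+\Delta(u_{o'},v_{o'}),$$
and each deleted vote contributes exactly 0. Hence the occurrences in this copy with $\Delta(u_o,v_o)>0$ can all be made true simultaneously. Since the copy is unsatisfiable, one of its clauses contains none of them. ∎

**The number of copies.** The elections in Sections 3 and 4 have $m\le12s$. Let $\kappa\ge1$ be an integer constant that bounds the fixed parameters $k$ and $t+1$, where these occur. Choose $r=(120\kappa s_0)^{\lceil1/\varepsilon\rceil}$. This is polynomial in the size of $\varphi$, and
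$$r\ge10\kappa,\qquad m^{1-\varepsilon}\le12s_0\,r^{1-\varepsilon}\le r/10. \tag{5}$$

**Theorem 2.** *For the margin version of Schulze's rule, in single-peaked electorates with **top-truncated votes**,*

1. *CUCM is NP-complete for every fixed number $k\ge1$ of manipulators;*
2. *it is NP-hard to distinguish $\mathrm{opt}\le1$ from $\mathrm{opt}>m^{1-\varepsilon}$.*

*Both statements also hold in the unique winner model.*

*Proof.* Membership in NP is clear. For hardness, add candidates $x_i,z_i,y_i$ for $1\le i\le r$ to the skeleton, so that $m=7s+3r+2\le 12s$. The axis is
$$A_n\cdots A_1\ p\ B_1\cdots B_n\ \ x_1z_1y_1\ \cdots\ x_rz_ry_r\ \ c_0\cdots c_s.$$
For an integer $0\le\theta\le r$, let $S_\theta$ realize the following arcs, for all $i$ and $o$.

| arcs | margin |
|---|---|
| chain arcs, $c_0\to x_i$, $c_0\to y_i$, $c_s\to z_i$, $z_1\to v_o$ | $30r$ |
| $x_i\to p$, $y_i\to p$ | $20r$ |
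| *guard arcs* $z_i\to x_i$, $z_i\to y_i$ | $10r$ |
| literal arcs | $10r-\theta$ |

This takes $O(mr)$ votes. Give $x_i$ and $y_i$ stage 0, and give $z_i$ stage $s$. The literal arcs are still the only arcs that lead to a higher stage.

We analyze this election in a form that also covers mavericks and bribery.

**Lemma 5.** *Let $\ell,t,h$ be nonnegative integers.*

1. *Suppose that $\varphi$ is satisfiable and $\ell+t\le r$. One can add $\ell$ single-peaked votes and $t$ unrestricted votes to $S_\theta$ so that $p$ is a winner if $\ell+2t\ge\theta$, and the unique winner if $\ell+2t>\theta$.*
2. *Suppose that $\varphi$ is unsatisfiable, $2h<r$, and $h+t\le r$. Apply any $h$-attack to $S_\theta$ and add at most $t$ unrestricted votes. Then $p$ is not a winner if $\theta>2t$, and is not the unique winner if $\theta\ge2t$.*

*Proof.* In both parts, every margin changes by at most $r$. In particular, a link that is not an arc ends with strength at most $r$.

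For the first part, let $\tau$ satisfy $\Phi$. Add $\ell$ copies of $\pi_\tau$, and $t$ votes that list exactly the candidates $u_o,x_i,y_i$ in any order. By (4), each true literal arc now has margin
$$\alpha=10r-\theta+\ell+t\le11r.$$
Since $\pi_\tau$ lists none of $x_i,z_i,y_i$, each guard arc has margin $10r-t$.

Let $Q$ consist of $c_0$ and all the $x_i$ and $y_i$. Every link into $p$ has strength at most $21r$. So for $c\in Q$ we have $P(p,c)\ge29r>P(c,p)$.

Now let $c\notin Q\cup\{p\}$. Chain arcs and true literal arcs lead from $p$ to every $c_j$. Arcs of initial margin $30r$ then lead to every $u_o$, every $z_i$, and, through $z_1$, every $v_o$. Thus $P(p,c)\ge\alpha$. The only arcs entering $Q\cup\{p\}$ are the guard arcs, so $P(c,p)\le10r-t$. Therefore $P(p,c)-P(c,p)\ge\ell+2t-\theta$, as required.

For the second part, let $\Delta$ be the change caused by the $h$-attack alone. Since $2h<r$, some interval $\{x_i,z_i,y_i\}$ is split by none of its added or deleted votes. Lemma 3 with $a'=b'=z_i$ gives
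$$\Delta(z_i,x_i)+\Delta(z_i,y_i)\ge0.$$
After the unrestricted votes are added, one of these two guard arcs still has margin at least $10r-t$. Both $x_i\to p$ and $y_i\to p$ have margin at least $19r$. Hence $P(z_i,p)\ge10r-t$.

Let $j$ be the clause given by Lemma 4. Every path from $p$ to $z_i$ has a link from a stage below $j$ to a stage at least $j$. This link is a literal arc of clause $j$, or it is not an arc. Hence $P(p,z_i)\le10r-\theta+t$. It follows that $P(z_i,p)-P(p,z_i)\ge\theta-2t$. ∎

**Proof of Theorem 2, continued.** Use $S_1$ and apply Lemma 5 with $t=0$. If $\varphi$ is satisfiable, then any number of manipulators from 1 to $r$ can make $p$ win. Otherwise no coalition of fewer than $r/2$ voters can. Both statements follow from (5). For the unique winner model, use $S_0$. ∎

Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm therefore approximates the smallest coalition within $m^{1-\varepsilon}$. The next theorem shows that the exponent cannot be improved.

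**Theorem 3.** *For the margin version of Schulze's rule, in single-peaked electorates with top-truncated votes, a successful manipulation with at most $24(m-1)\cdot\mathrm{opt}$ votes can be found in polynomial time.*

*Proof.* Using Lemma 1, find the least $k$ for which $k$ unrestricted votes make $p$ win, together with $U$, the order, and the map $f$. Then $k\le\mathrm{opt}\le|S|$, because $|S|$ copies of the vote $(p)$ make $p$ a weak Condorcet winner.

Return to the original election $S$. By (1), $D(f(c),c)\ge U(c)-k$. For each $c\ne p$, use Lemma 2 at most $2k$ times to raise this margin to at least $U(c)+k$. This adds at most $24k(m-1)$ single-peaked votes. Induction along the order now gives $P(p,c)\ge U(c)+k$.

Only links pointing forward in the order have gained strength. By (2), each path from $c$ to $p$ contains a backward link whose margin in $S$ is at most $U(c)+k$. Hence $P(c,p)\le U(c)+k$, and $p$ wins. ∎

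The winning-votes version needs a different election, because there a link of margin 1 can be very strong.

**Theorem 4.** *Theorem 2 also holds for the winning-votes version of Schulze's rule.*

*Proof.* Membership in NP is again clear. Add two candidates $z,z'$ of stage $s$ to the skeleton, so that $m=7s+4\le12s$. Use the axis
$$\underbrace{z\ c_1c_3\cdots c_{s-1}\ A_n\cdots A_1}_{X}\ \ p\ \ \underbrace{B_1\cdots B_n\ c_2c_4\cdots c_s\ z'}_{Y}\ \ c_0.$$
Give the literal arcs margin 0. Give margin $r$ to each of the following arcs, counting repetitions once:

* the chain arcs, $c_s\to z$, and $z\to z'$;
* $z\to v_o$ and $z'\to v_o$ for all $o$;
* every $a\to b$ where $a$ has a higher stage than $b$, except the links $(v_o,u_o)$.

Realize these arcs, using $q$ votes, say. Then add $\lambda=q+r$ copies of a bundle of 12 monotone votes. The bundle contains each of the intervals $X$, $Y$, $X\cup\{p\}$, and $\{p\}\cup Y$ in both directions, and four votes $(c_0)$. Call the whole list $S^{\mathrm{wv}}$. It has polynomial size.

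Each candidate is listed four times in the bundle. If $a$ and $b$ are listed together $d$ times, the bundle adds $4-d/2$ to both $N(a,b)$ and $N(b,a)$. So it changes no margin.

Call a link *separated* if it involves $c_0$, or if it has one end in $X$ and the other in $Y$. The bundle adds 4 to $N(a,b)$ for every separated link. It adds 3 to $N(a,p)$ for every $a\in X\cup Y$. Because the clauses alternate in sign, all chain arcs and literal arcs are separated. So are $c_s\to z$, $z\to z'$, and, for each $o$, one of $z\to v_o$ and $z'\to v_o$.

Suppose that $\tau$ satisfies $\Phi$, and add $k$ copies of $\pi_\tau$, where $1\le k<r$. All arcs of margin $r$ keep a positive margin, and the true literal arcs acquire one. Thus $p$ reaches every other candidate along separated links of positive margin, which have strength at least $4\lambda$. The link $(c_0,p)$ has strength 0. Every other link into $p$ has strength at most $3\lambda+q+k<4\lambda$. Hence $p$ is the unique winner.

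Conversely, suppose that $\varphi$ is unsatisfiable, and apply an $h$-attack with $2h<r$. Let $j$ be the clause given by Lemma 4. No link from a stage below $j$ to a stage at least $j$ has positive margin, so $P(p,z)=0$. Since $z$ still beats $p$, we have $P(z,p)>0$, and $p$ is not a winner. The theorem follows from (5). ∎

### 3.2 Nearly Single-Peaked Electorates

Allowing mavericks brings the problem closer to the unrestricted case, which is easy. The next theorem shows that the full gap returns as soon as one manipulator must respect the axis.

**Theorem 5.** *Fix $t\ge0$. For the margin version of Schulze's rule, consider $t$-maverick electorates with top-truncated votes in which no non-manipulator is a maverick.*

1. *CUCM is in P for $k\le t$.*
2. *CUCM is NP-complete for every fixed $k>t$, and it is NP-hard to distinguish $\mathrm{opt}\le t+1$ from $\mathrm{opt}>m^{1-\varepsilon}$.*

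*Proof.* If $k\le t$, the manipulators are unrestricted and Theorem 1 applies.

For $k>t$, membership in NP is clear. For hardness, use $S_{2t+1}$. If $\varphi$ is satisfiable, then by Lemma 5, $t$ unrestricted votes and $k-t\ge1$ single-peaked votes make $p$ win. If it is unsatisfiable, the same lemma rules out every coalition of at most $r/10$ voters with at most $t$ mavericks. Now apply (5). ∎

## 4 Bribery

A briber can remove votes as well as add them. Our elections already withstand removals, because their votes are monotone and satisfy Lemma 3 with equality.

**Theorem 6.** *For both versions of Schulze's rule:*

1. *Bribery is in P in single-peaked electorates with **complete votes**. For every fixed budget, it is also in P in unrestricted electorates with top-truncated votes.*
2. *In single-peaked electorates with **top-truncated votes**, bribery is NP-complete for every fixed budget $k\ge1$. It is NP-hard to distinguish elections in which one bribe suffices from those in which more than $m^{1-\varepsilon}$ are needed.*

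*For the margin version and every fixed $t$, the gap also holds in $t$-maverick electorates, with $t+1$ bribes in place of one.*

*Proof.* With complete single-peaked votes, the Schulze winners are the weak Condorcet winners. Brandt et al. [3] give a polynomial-time algorithm for making a candidate a weak Condorcet winner by bribery in such electorates. In an unrestricted electorate with a fixed budget, try every set of at most $k$ votes, delete it, and apply Theorem 1 with that many manipulators.

The second problem is clearly in NP. For hardness of the margin version, let $S=S_{2t+1}$, where $t=0$ gives the single-peaked case. For the winning-votes version, let $t=0$ and $S=S^{\mathrm{wv}}$. The bribery instance consists of $S$ and $t+1$ copies of the vote $(p)$.

If $\varphi$ is satisfiable, replace these $t+1$ votes by the successful manipulation from Section 3.

Conversely, suppose that $\varphi$ is unsatisfiable and that $b\le r/10$ voters are bribed. The result arises from $S$ by deleting at most $b$ votes and adding at most $b+t+1$ votes, at most $t$ of which are mavericks. Apart from the mavericks, this is an $h$-attack with $h=2b+t+1\le3r/10$. By Lemma 5, or by the proof of Theorem 4, $p$ does not win. The claims follow from (5). ∎

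## 5 Does the Protection Extend Beyond Schulze's Rule?

In this section, all strengths are margins. Candidate $d$ *defeats* $c$ if $D(d,c)>P(c,d)$. The *Split Cycle* rule of Holliday and Pacuit [17] selects all undefeated candidates.

A *refinement of Split Cycle* is any rule that always selects a nonempty set of undefeated candidates. Examples are the margin versions of Schulze's rule and ranked pairs [17], River [8], and Stable Voting [18]. We show that every refinement is protected. We assume nothing about neutrality, monotonicity, or tie-breaking.

**Theorem 7.** *Fix a refinement of Split Cycle and an integer $k\ge4$. In single-peaked electorates with top-truncated votes, it is NP-hard to distinguish the following cases:*

1. *some $k$ manipulators can make $p$ the unique winner;*
2. *no coalition of at most $2k-4$ manipulators can make $p$ a winner.*

*In particular, CUCM is NP-hard for every fixed $k\ge4$, and $\mathrm{opt}$ is NP-hard to approximate within $2-\varepsilon$.*

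*Proof.* Take the skeleton with $r=4k$. For each occurrence $o$, add a candidate $g_o$ with the same stage as $v_o$. Let $G$ contain the $g_o$ of the positive occurrences, and $G'$ those of the negative ones. The axis is
$$c_0\cdots c_s\ \ A_n\cdots A_1\ G\ p\ B_1\cdots B_n\ G'.$$
Order each of $G$ and $G'$ so that, moving away from $p$, its members $g_o$ appear in the same order as the corresponding $v_o$.

Order the three occurrences of each clause cyclically, and write $o^+$ for the successor of $o$. Realize the following arcs.

| arcs | margin |
|---|---|
| chain arcs, $v_o\to g_{o^+}$ | $30r$ |
| $g_o\to v_o$, for positive $o$ | $20r-(k-1)$ |
| $g_o\to v_o$, for negative $o$ | $20r+(k-1)$ |
| $c_s\to p$ | $10r$ |
| literal arcs | $10r-2k+3$ |

The candidates $g_o,v_o$ of each clause form a directed hexagon. Once $c_s\to p$ is removed, these hexagons are the only cycles of arcs. As before, only literal arcs lead to a higher stage.

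Suppose that $\tau$ satisfies $\Phi$, and choose one true occurrence in each clause. Let $k-1$ manipulators cast $\pi_\tau$. This vote ranks $g_o$ above $v_o$ for positive $o$, and below $v_o$ for negative $o$. Each arc $g_o\to v_o$ now has margin $20r$.

The last manipulator starts with the sequence $p,B_1,\dots,B_n,A_1,\dots,A_n$, with each block listed away from $p$. She inserts $g_o$ immediately after $v_o$ if $o$ is chosen, and immediately before $v_o$ otherwise. This interleaves $G$ with the $B_i$, and then $G'$ with the $A_i$. On each side of $p$ the candidates are listed consecutively outward, so the vote is single-peaked.

After these $k$ votes:

* $g_o\to v_o$ has margin $20r-1$ if $o$ is chosen, and $20r+1$ otherwise;
* each chosen literal arc has margin at least $(10r-2k+3)+(k-1)-1=10r-k+1$;
* $c_s\to p$ has margin $10r-k$.

Let $H$ be the digraph of links with margin greater than $10r-k$. It contains only arcs, and it does not contain $c_s\to p$. If a link $(d,c)$ of $H$ is not a defeat, then it is a weakest link of a cycle in $H$. That cycle is a hexagon, whose unique weakest link is $g_o\to v_o$ for the chosen $o$. All other links of $H$ are therefore defeats.

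Thus every $c_j$, $u_o$, and $g_o$ is defeated along an arc of initial margin $30r$. Each unchosen $v_o$ is defeated by $g_o$, and each chosen $v_o$ is defeated by $u_o$. Every refinement must select $p$ alone.

Conversely, suppose that $\varphi$ is unsatisfiable and that $h\le2k-4$ single-peaked votes are added. Then $2h<r$, so Lemma 4 gives a clause $j$ whose literal arcs have not gained strength. Every path from $p$ to $c_s$ uses one of these arcs or a link that is not an arc. Hence
$$P(p,c_s)\le10r-2k+3<10r-h\le D(c_s,p).$$
So $p$ is defeated and cannot win.

The final claims follow because $k\le2k-4$ and because $(2k-4)/k$ tends to 2. ∎

The factor 2 cannot be improved for the class as a whole.

**Theorem 8.** *For Split Cycle, in single-peaked electorates with top-truncated votes, a successful manipulation with at most $2\cdot\mathrm{opt}$ votes can be found in polynomial time.*

*Proof.* Add copies of the vote $(p)$ until $p$ is undefeated. This takes at most $|S|$ steps. Let $k=\mathrm{opt}$. Write $D$ for the original margins, $D'$ for the margins after an optimal manipulation, and $D''$ for those after $2k$ copies of $(p)$.

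Fix $d\ne p$. Under $D'$, some simple path from $p$ to $d$ has strength at least $D'(d,p)$. None of its links enters $p$, so each satisfies $D''\ge D\ge D'-k$. Its strength under $D''$ is therefore at least
$$D'(d,p)-k\ \ge\ D(d,p)-2k\ =\ D''(d,p).$$
Thus $2k$ copies of $(p)$ suffice. ∎

## 6 Conclusion and Future Work

Top-truncated voting reinstates combinatorial protections in single-peaked electorates even when voters are unweighted. For Schulze's rule, it produces hardness that neither truncation nor single-peakedness produces alone, and this hardness survives when the coalition or the bribery budget grows by a factor of $m^{1-\varepsilon}$. Unless $\mathrm P=\mathrm{NP}$, the best approximation exponent for manipulating the margin version is exactly 1, and the best approximation factor for Split Cycle is exactly 2.

Several questions remain. We have no matching upper bounds for the winning-votes version or for bribery. Theorem 7 leaves open whether four manipulators can be reduced to fewer for all refinements at once. Our results also do not cover the unweighted problems for Copeland's and Baldwin's rules, whose weighted versions were treated in [20]. Finally, our elections use votes on many different intervals, and it would be interesting to know how few distinct truncation points are enough for hardness.
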